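# Hardness of Weak Bipartite Ranking on Well-Specified, Nearly Separable Data, Assuming Sparse-Secret LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of bipartite ranking when the function class is well specified, meaning that it contains a ranking function that is optimal among all functions. Our first main result concerns two classes: ratios of quadratic polynomials, and sums of two halfspace indicators. Assuming that learning with errors (LWE) is hard for sparse secrets and large moduli, no polynomial-time algorithm ranks noticeably better than chance on all well-specified instances. This holds even if the optimal ranking error is an arbitrarily small constant and the algorithm may output any circuit. Our second main result assumes only standard LWE, and rules out efficient learning of these classes to inverse-polynomial accuracy. Finally, we show that quadratic polynomials, which have exactly the same level sets as their ratios, are efficiently learnable when well specified. Under LWE, therefore, the complexity of well-specified ranking is not determined by the associated class of classifiers.

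## 1 Introduction

Agarwal and Roth [1] introduced two models of learnability for bipartite ranking. In their *restricted* model, some function in the class ranks perfectly. Ranking is then equivalent to classification with the level sets of the class, and linear ranking functions can be learned efficiently. In their *standard* model the distributions are arbitrary, and finding a nearly best linear ranking function is NP-hard. They set out to understand ranking as a problem distinct from classification, and asked which other classes admit efficient algorithms or hardness results.

Both of these computational results are inherited from classification. Between the two models lies the usual setting of the statistical theory of ranking, in which the two distributions may overlap but the class contains an optimal ranking function. Suppose that we know such a class, that its level sets are easy to learn, and that the overlap is small. Can we then rank well? We show, under a lattice assumption, that it can be infeasible to beat a random ordering.

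### 1.1 Previous Results

The optimal ranking functions are those that respect the order of the posterior probability of the positive label [2]. Ranking can thus be treated as the recovery of a nested family of level sets [3]. Efficient algorithms are known on a bounded domain when the posterior is a Lipschitz monotone function of a linear score [4, 5, 6], and when it is a Lipschitz function on a ball whose level sets are halfspaces [7].

Halfspaces can be learned efficiently under random classification noise [8]. Under Massart noise of rate at most $\rho<1/2$, they can be learned efficiently to error $\rho+\epsilon$ [9]. Diakonikolas and Kane [10] and Nasser and Tiegel [11] proved statistical query lower bounds for improving on this error.

The construction in [11] is the closest predecessor of ours. It places the data near parallel hyperplanes, displaces the central hyperplanes slightly according to the label, and leaves the others common to both labels. Its posterior takes three values, and it already contains, in essence, a statistical query analogue of our first theorem. Sampling from it as described, however, requires knowledge of the hidden direction.

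Reductions from lattice problems are known for Massart and agnostic learning of halfspaces [12, 13], building on continuous LWE [14, 15]. Diakonikolas, Kane, Manurangsi and Ren [12] rule out error below a constant multiple of $\rho$. We borrow their idea of rescaling LWE samples at random to blur the distant hyperplanes. These reductions need just one good classifier, whereas we must control every level set of the posterior. Hardness is also known, from local pseudorandom generators, for intersections of a superconstant number of halfspaces [16]. Our instances involve two halfspaces, with random labels where they disagree.

### 1.2 Our Results

Our first main result (Theorem 1) assumes that LWE is hard for sparse secrets and large moduli. It shows that, for ratios of quadratics and for sums of two halfspace indicators on $\mathbb R^d$, no polynomial-time algorithm achieves ranking error $1/2-1/\mathrm{poly}(d)$ on all well-specified instances with small constant optimal error.

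Under the same assumption, this has a simple consequence for classification (Corollary 1). Suppose each label is supplied by one of two halfspaces, chosen by a fair coin. Then weak prediction is hard even if the halfspaces agree on 99% of the data. The same corollary shows that the error $\rho$ achieved in [9] is optimal, including its constant factor.

The sparse-secret assumption is not known to follow from standard LWE. Our second main result (Theorem 2) says what we can prove from standard LWE: excess error $1/d$ cannot be achieved in polynomial time. If LWE is subexponentially hard at a subexponential modulus, it requires time $2^{d^{\Omega(1)}}$.

Both theorems come from one reduction, which encodes a label in an LWE sample without knowing the secret. Up to a very small error, either the label can be read from the sign of one linear form, or it is statistically erased. Repeating the encoding makes erasure rare, and the optimal ranking function remains a ratio of low-degree polynomials.

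To locate the source of the hardness, we also give a polynomial-time algorithm for well-specified linear and quadratic ranking functions (Theorem 3). Under standard LWE, this yields two classes with identical level sets, only one of which is efficiently learnable when well specified (Corollary 2).

### 1.3 Organization

Sections 2 and 3 describe the problem and the learning model. Section 4 contains the lower bounds and Section 5 the algorithm. Section 6 lists open questions.

## 2 The Bipartite Ranking Problem

The learner receives independent positive examples from $\mathcal D_+$ and negative examples from $\mathcal D_-$. The ranking error of a real-valued function $f$ is

$$R(f)=\mathbf P\{f(x^+)<f(x^-)\}+\tfrac12\mathbf P\{f(x^+)=f(x^-)\},$$

where $x^+\sim\mathcal D_+$ and $x^-\sim\mathcal D_-$ are independent. We write $R^*$ for its infimum over all functions.

Let $\mu=(\mathcal D_++\mathcal D_-)/2$, and define the *posterior* $\eta$ by $\mathcal D_+=2\eta\mu$, so that $\mathcal D_-=2(1-\eta)\mu$. For independent $x,x'\sim\mu$, symmetrizing in $x$ and $x'$ gives the familiar identity (see [2])

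$$R(f)=\tfrac12-\mathbf E\big[(\eta(x)-\eta(x'))\operatorname{sgn}(f(x)-f(x'))\big].$$

Hence $R(f)=R^*$ if and only if, almost surely,

$$\eta(x)>\eta(x')\ \Longrightarrow\ f(x)>f(x').\tag{1}$$

Moreover, every $f$ satisfies

$$R(f)-R^*\le 4\,\mathbf E\big[(\eta(x)-\eta(x'))_+\,\mathbf I_{\{f(x)\le f(x')\}}\big].\tag{2}$$

## 3 Learnability

Instances lie in $\mathbb Q^d$. Running times may depend polynomially on the number of bits per coordinate, and the learner may request examples from either distribution.

**Definition 1 (Well-Specified Model).** *A pair $(\mathcal D_+,\mathcal D_-)$ is* well specified *for $\mathcal F_d$ if some $f\in\mathcal F_d$ has $R(f)=R^*$. A graded class $\bigcup_d\mathcal F_d$ is* efficiently learnable in the well-specified model *if, on every such pair, one algorithm running in time polynomial in $d$, $1/\epsilon$ and $1/\delta$ outputs, with probability at least $1-\delta$, a circuit computing a function $g$ with $R(g)\le R^*+\epsilon$.*

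The definitions in [1] require $g\in\mathcal F_d$. Our lower bounds hold without this requirement, and our algorithm meets it. We consider three classes:

- $\mathcal F_{\rm quad}$, the polynomials of degree at most two;
- $\mathcal F_{\rm frac}$, the ratios $p_1/p_2$ of such polynomials with $p_2>0$ on $\mathbb R^d$;
- $\mathcal F_{\rm vote}$, the sums $h_1+h_2$ of two halfspace indicators.

Since $\{p_1/p_2>\tau\}=\{p_1-\tau p_2>0\}$, the first two classes have the same level sets. In particular, they have the same rank dimension in the sense of [1].

**Definition 2 (Band Pair).** *We call $(\mathcal D_+,\mathcal D_-)$ a* band pair *if there are $f\in\mathcal F_{\rm frac}$ and halfspace indicators $h_1,h_2$ such that, on the support of $\mu$,*

$$h_1=\mathbf I_{\{f>2\}},\qquad h_2=\mathbf I_{\{f\ge1/2\}},\qquad \eta=\tfrac12(h_1+h_2).$$

*Its* overlap *is $m=\mu\{h_1\ne h_2\}$.*

By (1), a band pair is well specified for both $\mathcal F_{\rm frac}$ and $\mathcal F_{\rm vote}$. Each of its two distributions gives mass $m$ to the band $\{h_1\ne h_2\}$, so $R^*=m^2/2$.

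## 4 Lower Bounds on Computational Complexity

An LWE sample with modulus $q$ and secret $s\in\mathbb Z^n$ is a pair $(a,\,a\cdot s+\chi \bmod q)$, where $a$ is uniform in $\mathbb Z_q^n$. We take $\chi$ to be a discrete Gaussian of parameter $2\sqrt n$, conditioned on $|\chi|\le2n$.

A *Gaussian secret* has independent discrete Gaussian coordinates of the same parameter, conditioned on $\|s\|_2\le2n$. Each conditioning removes probability $2^{-\Omega(n)}$. A *$w$-sparse secret* is uniform among the vectors in $\{0,\pm1\}^n$ with $w$ nonzero coordinates.

A *distinguisher* receives either independent LWE samples with a common random secret or uniform elements of $\mathbb Z_q^{n+1}$. Its acceptance probabilities in the two cases must differ by at least $1/2$ for all large $n$. Throughout, $\log q$ is polynomially bounded in $n$.

**Assumption 1 (LWE [17, 18]).** *For every $K$ there is a polynomially bounded $q\ge n^K$ for which LWE with a Gaussian secret has no polynomial-time distinguisher.*

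The *subexponential version* asserts that, for some $c\in(0,1)$ and some $q\ge2^{n^c}$, no distinguisher runs in time $2^{n^c}$.

**Assumption 2 (Sparse-Secret LWE).** *For every $K$ there are $w=w(n)\ge1$ and $q\ge n^{K\sqrt w}$ for which LWE with a $w$-sparse secret has no distinguisher running in time $n^{K\sqrt w}$.*

For constant $w$ and polynomial $q$, the attacks known to us take time $n^{\Omega(w)}$, well above what Assumption 2 requires. Sparse secrets with large moduli are used in homomorphic encryption [19]. The reduction from standard to sparse-secret LWE in [15] does not cover moduli this large.

**Theorem 1.** *Under Assumption 2, for every $\nu\in(0,1/2)$ and $c>0$, no polynomial-time algorithm achieves ranking error at most $1/2-d^{-c}$, with probability at least $2/3$, on all band pairs of overlap at most $\nu$.*

**Theorem 2.** *Under Assumption 1, no polynomial-time algorithm achieves ranking error at most $R^*+1/d$, with probability at least $2/3$, on all band pairs. Under the subexponential version, there is $c'>0$ such that time $2^{d^{c'}}$ does not suffice, even for instances with at most $d$ bits per coordinate.*

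The proofs use the following lemma. Distances between distributions are total variation distances, and implied constants are absolute.

**Lemma 1.** *Let $n$ be sufficiently large and let $1\le B\le2n$. Let $r\ge1$, $H\ge rn^3$ and $q\ge H^4$ be integers, and put $d=(n+2)^{2r}$. There is a procedure, running in time $(d\log q)^{O(1)}$, that takes a sign $y$ and $r$ samples and returns a point of $\mathbb Q^d$ with $O(r\log H)$ bits per coordinate, with the following properties.*

*(i) If the samples are uniform, the output is within $O(rn^2/H)$ of a distribution that does not depend on $y$.*

*(ii) If they are LWE samples with a fixed secret satisfying $\|s\|_2\le B$, the output is within $O(rn^2/H)$ of $\mathcal D_y$, where $(\mathcal D_+,\mathcal D_-)$ is a band pair of overlap at most*

$$\Big(1-\frac1{5B}\Big)^r+O(rn/H).$$

*Proof.* Set $\gamma=H^{-1}$, $\beta=H^{-2}$, $\alpha=H^{-3}$ and $C=[-1/2,1/2)^{n+1}$.

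*Step 1: the procedure.* Given a sample $(a,b)$, draw independently and uniformly

$$u\in\Big[-\frac1{2q},\frac1{2q}\Big)^{n+1},\qquad e\in[-\alpha,\alpha],\qquad\lambda\in[1-\gamma,1].$$

Let $v\in C$ be the reduction modulo 1 of

$$(a,b)/q+u+(0,\dots,0,\,y\beta+e).$$

We call $x=v/\lambda$ a *block*. Form $r$ blocks, all with the same $y$. Round their coordinates toward zero to multiples of $H^{-4}$, obtaining $\hat x_1,\dots,\hat x_r$, and output

$$z=\bigotimes_{i=1}^r\big((\hat x_i,1)\otimes(\hat x_i,1)\big).$$

We analyze the procedure with real random variables. Each coordinate of $v$ has density at most $q$, so using $\mathrm{poly}(n,r,\log q)$ random bits instead changes the output with probability at most $1/H$.

For a uniform sample, $v$ is uniform on $C$ whatever $y$ is. This proves (i).

*Step 2: the density of a block.* Now consider LWE samples, and define

$$t(x)=x_{n+1}-\sum_{k\le n}s_kx_k .$$

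The first $n$ coordinates of $v$ are independent and uniform. Since $s$ is integral,

$$t(v)\equiv y\beta+e+\xi\pmod 1,\qquad\text{where }\xi=\chi/q+t(u).$$

Here $\|s\|_1\le2n^{3/2}$, so $|\xi|\le n^2/q$. The variable $e$ is independent of $(a,u,\chi)$. Replacing $\xi$ by zero therefore changes the law of a block by at most $n^2/(2\alpha q)\le n^2/H$, and we make this replacement from now on.

The vector $v$ then has density $\phi_y(t(v))$ on $C$, where

$$\phi_y(\tau)=\frac1{2\alpha}\,\mathbf I_{\{\operatorname{dist}(\tau-y\beta,\,\mathbb Z)\le\alpha\}}.$$

Consequently a block has density

$$p_y(x)=\frac1\gamma\int_{1-\gamma}^1\sigma^{n+1}\,\mathbf I_{\{\sigma x\in C\}}\,\phi_y(\sigma t(x))\,d\sigma.\tag{3}$$

*Step 3: a block reveals the label or erases it.* Write $t(v)=j+y\beta+e$ with $j\in\mathbb Z$.

Call the block *central* if $j=0$. In this case

$$|t(x)-y\beta|\le(\gamma\beta+\alpha)/\lambda\le4\beta/H.\tag{4}$$

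For every $\sigma\in[1-\gamma,1]$, the number $\sigma t(x)$ has sign $y$ and magnitude at most $2\beta$. Hence

$$p_{-y}(x)=0.\tag{5}$$

A block is central whenever $V=\sum_{k\le n}s_kv_k$ satisfies $|V|\le1/4$. The variance of $V$ is at most $B^2/12$, so $\mathbf P\{|V|\le B\}\ge11/12$. Also, $V$ is either zero or has a symmetric log-concave density, which is nonincreasing on $[0,\infty)$. A block is therefore central with probability at least

$$\frac1{4B}\cdot\frac{11}{12}\ge\frac1{5B}.\tag{6}$$

Call the block *blurred* if $j\ne0$, $x\in C$ and $\lambda\in[1-\gamma+5\beta,\,1-5\beta]$. Each coordinate of $v$ is uniform, except that the last is within $2\beta$ of zero when $s=0$. Thus $\mathbf P\{x\notin C\}\le(n+1)\gamma$, and a block is neither central nor blurred with probability at most $(n+11)/H$.

For a blurred block we have $1-2\beta\le|t(x)|\le n^2$. Consider the interval

$$\{\sigma t(x):\ 1-\gamma\le\sigma\le1\}.$$

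It contains $t(v)$, at distance at least $5\beta|t(x)|\ge4\beta$ from both endpoints. It therefore contains $[j-2\beta,j+2\beta]$. Its length is less than $1/2$, so it misses the corresponding interval around every other integer. Hence both $\phi_+$ and $\phi_-$ have integral exactly one over it.

The indicator in (3) equals one, because $C$ is convex and contains $0$ and $x$. Substituting $\tau=\sigma t(x)$ now gives

$$\frac{(1-\gamma)^{n+1}}{\gamma|t(x)|}\ \le\ p_+(x),\ p_-(x)\ \le\ \frac1{\gamma|t(x)|}.\tag{7}$$

*Step 4: the band pair.* Let $t_i=t(\hat x_i)$ and $\kappa=\beta^{2r}/10$, and put

$$P=\prod_{i=1}^r(t_i+\beta),\qquad Q=\prod_{i=1}^r(t_i-\beta),\qquad f=\frac{P^2+\kappa}{Q^2+\kappa}.$$

Both $P$ and $Q$ are linear functions of $z$, so $f\in\mathcal F_{\rm frac}$. On the possible outputs, $P^2$ and $Q^2$ also agree with linear functions of $z$. Thus $h_1=\mathbf I_{\{f>2\}}$ and $h_2=\mathbf I_{\{f\ge1/2\}}$ agree there with halfspace indicators. Set $\eta=(h_1+h_2)/2$.

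Let $\mu$ be the law of $z$ when $y$ is uniform. Since $p_{-y}(-x)=p_y(x)$ almost everywhere, negating all blocks preserves their joint law. This operation exchanges $P^2$ and $Q^2$, and so replaces $\eta$ by $1-\eta$. Hence $\mathbf E_\mu\eta=1/2$. It follows that

$$\mathcal D_+=2\eta\mu\qquad\text{and}\qquad\mathcal D_-=2(1-\eta)\mu$$

are probability distributions, and they form a band pair.

*Step 5: comparison with the output.* Let $\pi$ be the conditional probability of $y=+1$ given the unrounded blocks. Except with probability $O(rn/H)$, every block is central or blurred. We work on this event. Rounding changes each value of $t$ by at most $n^2H^{-4}\le\beta/H$.

For a blurred block, $|t_i|\ge1/2$, so $|t_i+\beta|/|t_i-\beta|=1+O(\beta)$. If all blocks are blurred, then $P^2/Q^2=1+O(r\beta)$, and hence $\eta(z)=1/2$. In this case (7) gives $\pi=1/2+O(rn/H)$.

Suppose instead that some block is central and that $y=+1$. By (4), each central block satisfies $|t_i-\beta|\le5\beta/H$ and $|t_i+\beta|\ge\beta$. Thus $Q^2\le P^2/10$ and $P^2\ge\beta^{2r}=10\kappa$. These inequalities give $f\ge5$, so $\eta(z)=1$. By (5), $\pi=1$ as well. For $y=-1$, the same argument gives $\eta(z)=\pi=0$.

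We conclude that $\mathbf E|\pi-\eta(z)|=O(rn/H)$. This bounds the distance between the law of $(z,y)$ and the law obtained by drawing $z\sim\mu$ and labeling it according to $\eta$. Both laws have balanced labels, so their conditional laws given the label are within twice this distance.

Adding the errors from Steps 1 and 2 gives the distance claimed in (ii). The bound on the overlap follows from (6), since the blocks are independent given $y$. □

**Lemma 2.** *In the setting of Lemma 1, let $T\ge1$ and $H\ge T^2rn^3$. Suppose that, on every band pair arising in (ii), some algorithm runs in time $T$ and achieves ranking error at most $1/2-1/T$ with probability at least $2/3$. Then there is a distinguisher running in time $(Td\log q)^{O(1)}$.*

*Proof.* Run the algorithm for at most $T$ steps on examples produced by Lemma 1. Evaluate its output on $\lceil100T^2\rceil$ fresh positive-negative pairs, and accept if the average ranking loss is at most $1/2-1/(2T)$. Reject if there is no valid output.

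Replacing the generated examples by the ideal ones in Lemma 1 changes the acceptance probability by $O(T^2rn^2/H)=O(1/n)$. In case (i), every function has error $1/2$, so Hoeffding's inequality bounds the acceptance probability by $e^{-50}+O(1/n)$. In case (ii), it is at least $2/3-e^{-50}-O(1/n)$. □

*Proof (of Theorem 1).* Suppose such an algorithm exists. Choose an integer $A\ge c$ such that it runs in time $T=d^A$ on instances with at most $d$ bits per coordinate. For any sparsity $w$, take

$$B=\sqrt w,\qquad r=\big\lceil5\sqrt w\ln(2/\nu)\big\rceil,\qquad H=T^2rn^3.$$

For large $n$, the overlap is at most $\nu/2+o(1)\le\nu$, and the coordinates have $O(\log^2d)\le d$ bits.

Since $d=n^{O(\sqrt w)}$, there is a constant $K$, independent of $w$, such that both $H^4$ and the running time in Lemma 2 are at most $n^{K\sqrt w}$. (A modulus larger than necessary costs no extra time, as only the leading digits of $(a,b)/q$ are used.) This contradicts Assumption 2. □

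*Proof (of Theorem 2).* Take $r=1$ and $B=2n$, so that $d=(n+2)^2$. Let $T\ge30n$ bound the running time of the supposed algorithm on instances with at most $d$ bits per coordinate, and let $H=\lceil T^2n^3\rceil$. Then

$$R^*\le\frac m2\le\frac12-\frac1{20n}+O(n^{-2}).$$

For large $n$, the algorithm therefore achieves error at most $1/2-1/(30n)$, and Lemma 2 applies to every $q\ge H^4$.

If $T$ is polynomial, this contradicts Assumption 1. If $T=2^{d^{c/5}}$, then $H^4$ and the running time of the distinguisher are both $2^{o(n^c)}$, which contradicts the subexponential version. In both cases the coordinates have $O(\log H)\le d$ bits. □

**Corollary 1.** *Fix $\rho\in(0,1/2]$, $\nu\in(0,1/2)$ and $c>0$. Suppose each point is labeled independently by a halfspace $h_2$ with probability $\rho$, and otherwise by a halfspace $h_1$, where $h_1$ and $h_2$ disagree on mass at most $\nu$. Under Assumption 2, no polynomial-time algorithm achieves classification error at most $\rho-d^{-c}$, with probability at least $2/3$, on all such distributions.*

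*Proof.* Given a band pair, draw a positive example with probability $\rho$ and a negative example otherwise. The band has mass $m$, and the conditional probability of a positive label is $(1-\rho)h_1+\rho h_2$.

A classifier with class-conditional errors $e_+$ and $e_-$ has classification error at least $\rho(e_++e_-)$ and ranking error $(e_++e_-)/2$. Classification error at most $\rho-d^{-c}$ would thus give ranking error at most $1/2-d^{-c}$, contradicting Theorem 1. □

For $\rho<1/2$, these are Massart instances with target $h_1$, noise bound $\rho$ and optimal error at most $\rho\nu$.

## 5 Upper Bound on Computational Complexity

We now show that the level sets alone do not account for the hardness of $\mathcal F_{\rm frac}$.

**Theorem 3.** *Linear ranking functions are efficiently learnable in the well-specified model, by an algorithm that outputs a linear function. Its sample size is polynomial in $d$, $1/\epsilon$ and $1/\delta$, and does not depend on the bit length of the instances. The same holds for $\mathcal F_{\rm quad}$, with a quadratic output.*

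The polynomial is large, and we do not optimize it. The proof combines Forster rescaling, used for noisy halfspaces in [20, 21], with the multicalibration update of [22]. We use the following result.

**Theorem 4 (Dadush and Ramachandran [23, Theorem 2.4]).** *Given rational vectors $u_1,\dots,u_N$ spanning $\mathbb R^k$, a deterministic polynomial-time algorithm returns one of the following:*

- *a set $J\subseteq\{1,\dots,N\}$ with $k|J|/N>\operatorname{rank}(u_i:i\in J)$;*
- *positive rationals $\zeta_i$ such that $\zeta_i\,u_i^\top\big(\sum_j\zeta_ju_ju_j^\top\big)^{-1}u_i\le2k/N$ for all $i$.*

This is their theorem with uniform marginals $k/N$ and precision $1/N$.

Fix $\alpha\in(0,1/2)$, and in this section put

$$D=d+1,\qquad T=\lceil16D\ln(1/\alpha)\rceil,\qquad K=201D^2T/\alpha.$$

Call numbers $\eta_i\in[0,1]$ *compatible* with points $x_i$ if, for some $w$, $\eta_i>\eta_j$ implies $w\cdot x_i>w\cdot x_j$.

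**Lemma 3.** *From points $(x_i)_{i\in I}$ one can deterministically compute, in polynomial time, a family $\mathcal S(I)$ of at most $T|I|^2+1$ subsets of $I$ such that, for all compatible $(\eta_i)$ and all $c\in[0,1]$,*

$$\sum_{i\in I}|\eta_i-c|\le4\alpha|I|+K\Delta,\qquad\text{where }\ \Delta=\max_{S\in\mathcal S(I)}\Big|\sum_{i\in S}(\eta_i-c)\Big|.$$

*Proof.* We first construct the family. Include $I$ itself, set $A=I$, and repeat the following stage while $|A|>\alpha|I|$.

Apply Theorem 4 to the vectors $(x_i,1)$, $i\in A$, within their span. Whenever it returns a subset, apply it again to that subset. Each repetition lowers the rank and raises the ratio of size to rank. We end with weights $\zeta_i$ on a set $J$ of rank $k$ with $k/|J|\le D/|A|$.

Choose rationals $\omega_i>0$ with $\zeta_i\le\omega_i^2\le4\zeta_i$ for $i\in J$, and put $\omega_i=0$ on $A\setminus J$. Let $\Pi$ be the orthogonal projection onto

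$$W=\{(\omega_i\ell(x_i))_{i\in A}:\ \ell\text{ affine}\}.$$

The matrix $\Pi$ is rational. Since $\Pi_{ii}=\max_{0\ne g\in W}g_i^2/\|g\|_2^2$, Theorem 4 gives $\Pi_{ii}\le\kappa:=8D/|A|$. Therefore

$$|\Pi_{ji}|\le\kappa,\qquad\|g\|_\infty\le\sqrt\kappa\,\|g\|_2\quad(g\in W).\tag{8}$$

Add to the family all nonempty sets $\{i:\Pi_{ji}\ge\theta\}$ and $\{i:\Pi_{ji}\le-\theta\}$ with $j\in A$ and $\theta>0$. There are at most $|A|^2$ of them. Finally, remove from $A$ the set

$$U=\{i\in A:\ \omega_i^2\ge\|\omega\|_2^2/(2|A|)\}.$$

The set $U$ carries at least half of $\|\omega\|_2^2$. As $\omega\in W$, (8) gives $|U|\ge|A|/(16D)$. Hence there are at most $T$ stages.

We turn to the inequality. Let $e_i=\eta_i-c$, $E_+=\{i:e_i\ge\alpha\}$ and $E_-=\{i:e_i\le-\alpha\}$. Since $|\sum_Ie_i|\le\Delta$,

$$\sum_I|e_i|\le2\alpha|I|+2\min(|E_+|,|E_-|)+\Delta.\tag{9}$$

We may therefore assume that both $E_+$ and $E_-$ are nonempty. By compatibility, there is $\theta$ such that $w\cdot x_i-\theta$ is positive when $e_i>0$ and negative when $e_i<0$. Let $a_\pm=\min_{E_\pm}|w\cdot x_i-\theta|$, and define

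$$\ell(x)=\frac{w\cdot x-\theta}{\max(a_+,a_-)},\qquad E=\{i:|\ell(x_i)|\ge1\}.$$

The set $E$ contains $E_+$ or $E_-$. By compatibility, it is also contained in their union. Thus, for every $i$,

$$e_i\ell(x_i)\ge\alpha|\ell(x_i)|\,\mathbf I_{\{i\in E\}}.\tag{10}$$

Consider one stage, and normalize so that $\|\omega\|_2=1$. Let $g_i=\omega_i\ell(x_i)$ and $G=\|\Pi(e_i)_{i\in A}\|_2$. Writing a row of $\Pi$ as an integral of its threshold sets bounds each coordinate of $\Pi e$ in absolute value by $2\kappa\Delta$. Hence

$$G\le2\kappa\sqrt{|A|}\,\Delta.$$

By (10) and (8),

$$\sum_{i\in A\cap E}|g_i|\le\frac{G\|g\|_2}\alpha,\qquad\|g\|_2^2\le1+\frac{\sqrt\kappa\,G}{\alpha}\|g\|_2^2.$$

If $\sqrt\kappa\,G\le\alpha/2$, then $\|g\|_2^2\le2$. Since $|g_i|\ge(2|A|)^{-1/2}$ on $U\cap E$, we obtain

$$|U\cap E|\le2\sqrt{|A|}\,G/\alpha\le32D\Delta/\alpha.$$

Otherwise $\alpha/2<2(8D)^{3/2}\Delta/|A|$, which gives $|A|\le100D^2\Delta/\alpha$. In either case $|U\cap E|\le100D^2\Delta/\alpha$.

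Summing over the stages yields $|E|\le\alpha|I|+100D^2T\Delta/\alpha$. Substituting this in (9) completes the proof. □

**Lemma 4.** *Let $L=\lceil5K/\alpha\rceil$ and $N=L^9$. Given $x_1,\dots,x_N$ and independent labels $y_i\in\{0,1\}$ with compatible means $\eta_i$, one can compute in polynomial time numbers $p_i$ with*

$$\mathbf E\sum_i|p_i-\eta_i|\le6\alpha N.$$

*Proof.* Start with $p=0$, and write $I_c=\{i:p_i=c\}$ for $c\in\{0,1/L,\dots,1\}$. As long as there are $c$, $S\in\mathcal S(I_c)$ and $\sigma\in\{\pm1\}$ with

$$\sigma\sum_{i\in S}(y_i-c)\ge|S|/L+N/L^2,$$

add $\sigma/L$ to $p_i$ for all $i\in S$. The values remain in $[0,1]$. Each update decreases $\sum_i(y_i-p_i)^2$ by at least $2N/L^3$, so there are at most $L^3$ updates.

An update is specified by one of at most $2(L+1)(TN^2+1)\le L^{21}$ choices. Hence every set that could be examined belongs to a family of size at most $L^{21(L^3+2)}$ determined by the points alone. By Hoeffding's inequality, all sets in this family satisfy $|\sum_S(y_i-\eta_i)|\le N/L^2$, except with probability

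$$2L^{21(L^3+2)}e^{-2L^5}\le\alpha.$$

When these bounds hold, apply Lemma 3 to each final $I_c$ and sum over $c$:

$$\sum_i|\eta_i-p_i|\le4\alpha N+K\Big(\frac NL+\frac{2(L+1)N}{L^2}\Big)\le5\alpha N.$$

The exceptional event contributes at most $\alpha N$ to the expectation. □

*Proof (of Theorem 3).* Let $\gamma=\epsilon/21$, let $k=O\big((d/\gamma)\log(1/(\gamma\delta))\big)$ be sufficiently large, and let $\alpha=\gamma\delta/(24k)$. Draw $N$ labeled examples, using a fair coin each time to choose between $\mathcal D_+$ and $\mathcal D_-$. By (1), the means $\eta_i=\eta(x_i)$ are almost surely compatible, so Lemma 4 applies conditionally on the points.

Select $2k$ distinct indices uniformly at random. By Markov's inequality, all of them satisfy $|p_i-\eta_i|\le\gamma$, except with probability $12k\alpha/\gamma=\delta/2$. Solve the linear program

$$w\cdot(x_i-x_j)\ge1\qquad\text{for all selected }i,j\text{ with }p_i-p_j>2\gamma.$$

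When the estimates are accurate, compatibility makes the program feasible. Its solution then strictly orders every selected pair with $\eta_i-\eta_j>4\gamma$.

The selected points form $k$ independent pairs from $\mu\times\mu$. The events

$$\{(x,x'):\ \eta(x)-\eta(x')>4\gamma,\ \ w\cdot(x-x')\le0\},\qquad w\in\mathbb R^d,$$

have VC dimension at most $d$. By the $\epsilon$-net theorem [24], except with probability $\delta/2$, each such event that contains none of the $k$ pairs has probability at most $\gamma$. Inequality (2) now bounds the excess error of $x\mapsto w\cdot x$ by $4(4\gamma+\gamma)<\epsilon$.

For $\mathcal F_{\rm quad}$, run the same algorithm on the vector of monomials of degree at most two. □

Theorems 2 and 3 together give the following separation.

**Corollary 2.** *The classes $\mathcal F_{\rm quad}$ and $\mathcal F_{\rm frac}$ have the same level sets. The first is efficiently learnable in the well-specified model. Under Assumption 1, the second is not.*

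## 6 Conclusion and Open Questions

Under sparse-secret LWE, a correct model, efficiently learnable level sets and nearly separable data are together not enough to guarantee even weak ranking in polynomial time. Under standard LWE, the complexity of well-specified ranking depends on how the level sets are assembled into functions.

We leave three questions open. First, can Theorem 1 be proved from standard LWE? For a dense secret, our reduction needs at least order $\sqrt n$ blocks. The resulting modulus and running time are large enough for lattice reduction to solve the LWE instance, so a different construction seems necessary. Second, when the overlap is a small constant, is weak ranking of band pairs possible in quasi-polynomial time? Third, which restrictions on the denominator make ratios of polynomials efficiently learnable?
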